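# Testing independence and goodness-of-fit for functional linear models from a few noisy points per curve

Claude

*Autonomous unpublished manuscript*

**Abstract**

Omnibus checks of the functional linear model treat the predictor curves as known or densely recorded. Many curves are in fact seen at a handful of random times, with noise. We determine which sampling designs allow linearity and independence of the error to be tested, and how well. We construct a bootstrap test with asymptotically exact level from three points per curve upward. It needs no knowledge of the sampling density or the noise distribution, and no conditions on eigenvalue decay. Let $n_k$ be the number of curves with at least $k$ points. Under regularity conditions, the test is omnibus consistent if $n_k\to\infty$ for every $k$; otherwise no test is. With suitable weights it is asymptotically equivalent to its complete-curve version whenever the number of points per curve diverges, however slowly. For every design, the minimax separation in a Gaussian generalized distance covariance is $\sum_k C^k/\{k!(1+n_k)\}$, up to the value of $C$. Hence the complete-curve rate is attainable with a bounded average number of points, and for equal numbers of points the sharp threshold is $\log n/\log\log n$.

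**Keywords** Functional linear model · Generalized distance covariance · Goodness-of-fit · Minimax separation · Sparse functional data

## 1 Introduction

Regression of a scalar response $Y$ on a random curve $X$ is usually carried out in the functional linear model

$$Y=\int_0^1X(t)\beta(t)\,dt+\varepsilon, \tag{1}$$

where we absorb the intercept into $\varepsilon$. Inference in (1) typically relies on linearity and on independence of $\varepsilon$ and $X$. In longitudinal studies, both must be judged without seeing a single curve. Subject $i$ supplies $Y_i$ and $N_i$ noisy readings of $X_i$ at random times, and $N_i$ is often small.

For complete curves, tests of linearity were developed by Patilea et al. (2012), García-Portugués et al. (2014) and Cuesta-Albertos et al. (2019). Following Sen and Sen (2014), Lai et al. (2020) tested linearity and independence together, through the generalized distance covariance of predictors and residuals. Their simulations with 17 and 101 points per curve gave broadly similar results, but their theory concerns complete curves. The debiased kernel test of Wornbard et al. (2026) also uses fully observed covariates. Shi et al. (2022) allow a common grid of $m$ points, provided $m/n^{1/(2r)}\to\infty$, where $r$ is a smoothness order.

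For sparse designs there is an extensive theory of estimation, including transitions from sparse to dense behaviour when the number of points is a power of $n$. See Yao et al. (2005), Cai and Yuan (2011), Zhang and Wang (2016), Zhou et al. (2023) and Yan and Yao (2026). That theory concerns first and second moments, whereas independence concerns the whole law of $(X,Y)$. In the two-sample problem, Zhu and Wang (2023) explain the obstacles to comparing whole laws from sparse data and test pointwise marginals instead. We know of no omnibus test of (1) for sparse designs.

Replacing the integral in (1) by an average of $m$ readings does not solve the problem. It adds to the residual a conditional variance of order $1/m$ that generally depends on $X$, and so creates the very dependence being tested. We avoid reconstructing either curves or residuals. With $n_k=\#\{i\le n:N_i\ge k\}$, and under the conditions stated below, we obtain the following results.

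(i) One bootstrap test has asymptotically exact level for sparse, dense and unbalanced designs, although the slope is not estimated at rate $\sqrt n$.

(ii) An omnibus consistent test exists if and only if $n_k\to\infty$ for every $k$, and ours is then such a test.

(iii) The test matches its complete-curve version when $\min_iN_i\to\infty$, with no required rate. Even with a bounded average count, it can detect $n^{-1/2}$ departures in every direction not tangent to the null hypothesis.

(iv) For every design, a single series in $n_1,n_2,\ldots$ bounds the minimax separation from above and below. For equal counts, the transition to the complete-curve rate occurs at $\log n/\log\log n$ points.

Several ingredients have precedents. Products of distinct readings are the usual means of estimating covariances from sparse data (Yao et al. 2005), and unbiased estimation of power series by such products is familiar in simulation (Beskos et al. 2006). The link between group size and identifiable moments appears in mixture models (Tian et al. 2017; Vandermeulen and Scott 2019). Our treatment of the slope draws on Neyman orthogonality (Chernozhukov et al. 2018) and on overidentification tests (Hansen 1982; Santos 2012).

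Section 2 constructs the test and gives its asymptotic properties. Section 3 determines the minimax separation, and Sect. 4 applies it to common designs. Section 5 discusses the scope of the results. The Appendix contains the proofs.

## 2 Test procedure and asymptotic properties

We first express the hypothesis through quantities that finitely many readings can estimate. We then define the statistic and calibrate it.

### 2.1 Generalized distance covariance under discrete sampling

Subjects are independent, and $(X_i,Y_i)$ are copies of $(X,Y)$. Given $(X_i,Y_i)$, the pairs $(T_{ij},W_{ij})$, $j\ge1$, are i.i.d. from a conditional law common to all subjects, with

$$T_{ij}\sim\mu,\qquad \mathrm E(W_{ij}\mid X_i,Y_i,T_{ij})=X_i(T_{ij}). \tag{2}$$

We observe $Y_i$ and the first $N_i$ pairs. The measure $\mu$ has an unknown positive density $f$ on $[0,1]$, and $X$ takes values in $L^2(\mu)$. The distribution of the measurement error may depend on $(X_i,Y_i,T_{ij})$. The counts $N_i$ are nonrandom and may change with $n$. Random counts independent of everything else are covered by conditioning. Put $I_k=\{i\le n:N_i\ge k\}$, so that $n_k=|I_k|$.

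As in Yuan and Cai (2010), slopes lie in a reproducing kernel Hilbert space $\mathcal H$. We assume that $\mathcal H$ is dense in $C[0,1]$ and has a continuous kernel $K$ with $K(t,t)\le1$. Any suitably normed Sobolev space of order above $1/2$ qualifies. The hypothesis is

$$H_0:\quad Y=\int Xb_0\,d\mu+\varepsilon,\quad \varepsilon\perp X,\quad\text{for some }b_0\in\mathcal H. \tag{3}$$

This is (1) with $\beta=b_0f$. If $\mathcal H$ is a Sobolev space containing $f$, then $b_0\in\mathcal H$ is equivalent to $\beta\in\mathcal H$.

Define the elements of $\mathcal H$

$$Z_{ij}=W_{ij}K(T_{ij},\cdot),\qquad \xi_i=\mathrm E(Z_{ij}\mid X_i,Y_i)=\int X_i(t)K(t,\cdot)\,d\mu(t).$$

Then $\langle\xi,b\rangle=\int Xb\,d\mu$, so $\xi$ and $X$ generate the same $\sigma$-field. For $p,q\ge1$ let

$$e_b=Y-\langle\xi,b\rangle,\qquad M_{pq}(b)=\operatorname{cov}(\xi^{\otimes p},e_b^q),\qquad \Gamma_ph=\operatorname{cov}(\xi^{\otimes p},\langle\xi,h\rangle).$$

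Tensor powers carry their Hilbert norms, and $\Gamma=\Gamma_1$ is the covariance operator of $\xi$.

For semimetrics $d_1,d_2$ of negative type, the generalized distance covariance of $\xi$ and $e_b$ is

$$\theta(b)=\iint d_1(z,z')\,d_2(e,e')\,d\Lambda_b(z,e)\,d\Lambda_b(z',e'), \tag{4}$$

where $\Lambda_b$ is their joint law minus the product of its marginals (Lyons 2013; Sejdinovic et al. 2013). Fix weights $a_p>0$. If both semimetrics are of the form $\sum_{p\ge1}a_p\|z^{\otimes p}-z'^{\otimes p}\|^2$, then

$$\theta(b)=4\sum_{p,q\ge1}a_pa_q\|M_{pq}(b)\|^2 .$$

The moment $M_{pq}(b)$ has degree $p+q$ in $\xi$. It can therefore be estimated from curves with only $p+q$ readings.

### 2.2 Test statistic and asymptotic properties

Let $\mathcal E=\mathcal H\oplus\mathbb R^2$, $\zeta_{ij}=(Z_{ij},Y_i,1)$ and $\eta_i=(\xi_i,Y_i,1)$. For $i\in I_k$, let $\Theta_{ik}$ be the average of $\zeta_{ij_1}\otimes\cdots\otimes\zeta_{ij_k}$ over all tuples of distinct indices in $\{1,\ldots,N_i\}$. By (2),

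$$\mathrm E(\Theta_{ik}\mid X_i,Y_i)=\eta_i^{\otimes k}. \tag{5}$$

Thus $\bar\Theta_k=n_k^{-1}\sum_{i\in I_k}\Theta_{ik}$ is unbiased for $\Theta_k=\mathrm E\eta^{\otimes k}$.

Whenever $p,q,k$ appear together, $k=p+q$. For $\Theta\in\mathcal E^{\otimes k}$ and $j+l\le k$, define $v_{jl}=v_{jl}(\Theta,b)\in\mathcal H^{\otimes j}$ by applying

- $(z,y,c)\mapsto z$ to the first $j$ tensor factors,
- $(z,y,c)\mapsto y-\langle z,b\rangle$ to the next $l$ factors,
- $(z,y,c)\mapsto c$ to the remaining factors.

In particular, $v_{jl}(\Theta_k,b)=\mathrm E(\xi^{\otimes j}e_b^l)$. Set

$$F_{pq}(\Theta,b)=v_{pq}-v_{p0}v_{0q}-1_{\{q\ge2\}}\,q\,v_{0,q-1}(v_{p1}-v_{p0}v_{01}),$$

and let $Q_{pq}(b)=F_{pq}(\Theta_k,b)$ and $\hat Q_{pq}(b)=F_{pq}(\bar\Theta_k,b)$. Then

$$Q_{p1}=M_{p1},\qquad Q_{pq}=M_{pq}-q\,\mathrm E(e_b^{q-1})M_{p1}\quad(q\ge2).$$

For $q\ge2$, the subtracted term removes the first-order effect of an error in the slope. For $q=1$ that effect is exactly linear: $\hat Q_{p1}(b+h)=\hat Q_{p1}(b)-\hat\Gamma_ph$. Here $\hat\Gamma_p$ is the operator given by the tensor $v_{p+1,0}-v_{p0}\otimes v_{10}$ at $\bar\Theta_{p+1}$.

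Let $\mathcal F=\bigoplus_{p,q\ge1}\mathcal H^{\otimes p}$. Define $g(b)\in\mathcal F$ and $\hat L:\mathcal H\to\mathcal F$ by

$$g_{pq}(b)=(a_pa_qn_k)^{1/2}\hat Q_{pq}(b),\qquad (\hat Lh)_{pq}=1_{\{q=1\}}(a_pa_qn_k)^{1/2}\hat\Gamma_ph.$$

Coordinates with $n_k=0$ are zero. For a bounded operator $L:\mathcal H\to\mathcal F$, put

$$|y|_L^2=\min_h\{\|y-Lh\|^2+\|h\|^2\}=\langle y,(I+LL^*)^{-1}y\rangle. \tag{6}$$

This defines a norm satisfying $|y|_L\le\|y\|$ and $|Lh|_L\le\|h\|$. The slope estimator and the test statistic are

$$\hat b=\arg\min_b\{\|g_{11}(b)\|^2+\|b\|^2\},\qquad S_n=|g(\hat b)|_{\hat L}^2. \tag{7}$$

Both minimizations are ridge regressions in the span of the $K(T_{ij},\cdot)$.

Write $\nu_k=\mathrm E(1+Y_1^2+W_{11}^2)^k$. We use the following conditions.

**C1:** $\sum_{p,q}a_pa_qC^{p+q}\nu_{p+q}^3<\infty$ for every $C>0$.

**C2:** (a) $\Gamma$ is injective. (b) $\mathrm E\langle\xi-\mathrm E\xi,h\rangle^4\le C\langle\Gamma h,h\rangle^2$ for some $C$ and all $h$. (c) If $H_0$ holds, $\varepsilon$ is not concentrated on two points.

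**C3:** $n_3\to\infty$, and for each $k$ either $n_k\to\infty$ or $n_k=0$ for all large $n$.

**Theorem 1** *Suppose that $H_0$ and C1–C3 hold. Every subsequence has a further subsequence along which*

$$S_n\xrightarrow{d}\sum_j\gamma_j\mathcal Z_j^2,$$

*where the $\mathcal Z_j$ are independent standard normal variables, $\gamma_j\ge0$ and $0<\sum_j\gamma_j<\infty$.*

**Remark 1** Subsequences appear because the design is not required to converge. The weights $a_p=e^{-p^3}$ satisfy C1 whenever $\nu_k\le e^{Ck^2}$, which allows Gaussian and lognormal tails. For bounded data, $a_p=1/p!$ suffices. Condition C2(a) identifies the slope, and C2(b) is the usual kurtosis condition. The curves need not be smooth.

Under alternatives we assume the following.

**C4:** (a) $M_{11}(b_0)=0$ for some $b_0\in\mathcal H$. (b) $\mathrm E\exp\{c(|Y|+\|\xi\|)\}<\infty$ for some $c>0$.

Part (a) says that a least squares slope exists in $\mathcal H$. It holds under $H_0$, and Lai et al. (2020) make the corresponding assumption in $L^2$.

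**Theorem 2** *(a) Suppose that C1, C2(a), C3 and C4(a) hold. If $M_{pq}(b_0)\ne0$ for some pair with $n_{p+q}\to\infty$, then $S_n\to\infty$ in probability. In particular, if C4(b) holds and $n_k\to\infty$ for every $k$, then $S_n\to\infty$ in probability whenever $H_0$ is false.*

*(b) Suppose that $n_k\not\to\infty$ for some $k$. Then there are a null law and an alternative law such that no sequence of tests has asymptotic level $\alpha<1$ at the first and power tending to one at the second. Both laws satisfy C1, C2 and C4, and have infinitely differentiable curves and no measurement error.*

In (b) the weights are any that satisfy C1 for some law.

### 2.3 Bootstrap procedure and local power

Let $\dot F_{pq}$ be the derivative of the polynomial $F_{pq}$ with respect to $\Theta$.

**Algorithm (multiplier bootstrap)**

1. Compute $\hat b$, $\hat L$ and $S_n$.
2. Draw independent standard normal $\omega_1,\ldots,\omega_n$, and put $\Xi_k^*=n_k^{-1/2}\sum_{i\in I_k}\omega_i(\Theta_{ik}-\bar\Theta_k)$.
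3. Put $g^*_{pq}=(a_pa_q)^{1/2}\dot F_{pq}(\bar\Theta_k,\hat b)\Xi_k^*$ and $S_n^*=|g^*|^2_{\hat L}$.
4. Reject $H_0$ if $S_n$ exceeds $c^*_{n,\alpha}$, the conditional $(1-\alpha)$-quantile of $S_n^*$ given the data.

**Theorem 3** *Let $0<\alpha<1$. Under the conditions of Theorem 1, $P(S_n>c^*_{n,\alpha})\to\alpha$. Under the alternatives in Theorem 2(a), this probability tends to one.*

We next ask how much power is lost by not seeing the curves. Let $S_n^\infty$ be the complete-curve statistic, obtained by taking $\Theta_{ik}=\eta_i^{\otimes k}$ and $n_k=n$ for all $k$.

**C5:** $\sum_pa_p\|\Gamma_ph\|^2\le C\|\Gamma h\|^2$ for some $C$ and all $h$.

**Theorem 4** *Let $P_0$ satisfy $H_0$, C1 and C2.*

*(a) Suppose that $m_n=\min_iN_i\to\infty$, and that either C5 holds or $n\sum_{p\ge m_n}a_p\nu_{p+1}\to0$. Then $S_n-S_n^\infty=o_p(1)$, and the two bootstrap tests agree with probability tending to one. This holds under $P_0$ and under every contiguous sequence.*

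*(b) Suppose that $n_k/n\to\pi_k>0$ for every $k$, that C4(b) and C5 hold, and that $\varepsilon$ has an absolutely continuous density $f_\varepsilon$ with finite Fisher information. Let $(X,Y)$ have density $1+n^{-1/2}s$ relative to its law under $P_0$, where $s$ is bounded and centred, and keep the measurement mechanism unchanged. Then the lower limit of the power exceeds $\alpha$ unless*

$$s=s_1(X)+s_2(\varepsilon)+\ell(X)\,(f_\varepsilon'/f_\varepsilon)(\varepsilon), \tag{8}$$

*where $s_1,s_2$ are square integrable and $\ell$ belongs to the $L^2$-closure $\mathcal L$ of $\{\langle\xi-\mathrm E\xi,h\rangle:h\in\mathcal H\}$.*

**Remark 2** The three terms of (8) correspond to changing the law of $X$, the law of $\varepsilon$ and the slope. They are the directions tangent to $H_0$. Part (b) covers i.i.d. counts with any unbounded distribution, such as a Poisson distribution with any positive mean.

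**Remark 3** For Gaussian $X$, integration by parts gives $\|\Gamma_ph\|\le p\,\mathrm E\|\xi\|^{p-1}\|\Gamma h\|$, so C1 implies C5. Conditioning extends this to Gaussian scale mixtures with bounded scale. Part (a) imposes no rate on $m_n$ even without C5. Given $m_n\to\infty$, take $a_p=e^{-p^3}/\max(\{1\}\cup\{n:m_n\le p\})$. Its second condition then holds whenever $\nu_k\le e^{Ck^2}$.

## 3 Minimax separation

We now give a finite-sample measure of the information in a design. In (4), take both semimetrics to be Gaussian,

$$d(z,z')=2-2\exp(-\|z-z'\|^2/2),$$

on $\mathcal H$ and on $\mathbb R$. This is one of the two choices of Lai et al. (2020), applied here to $\xi$.

Fix $\mu$, constants $B,R\ge1$ and $\alpha\in(0,1/2)$. Let $\mathcal P$ contain all laws satisfying (2) and $\mathrm E(W_{11}^2\mid X_1,Y_1)\le B^2$. Conditions C1–C5 are not assumed, and $Y$ needs no moments. Put

$$\tau(P)=\inf_{\|b\|\le R}\theta(b).$$

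The infimum is attained, by weak compactness and dominated convergence. Gaussian kernels on separable Hilbert spaces are characteristic (Wynne and Duncan 2022). Hence $\tau(P)=0$ exactly when (3) holds with $\|b_0\|\le R$.

The minimax separation $\tau_n^*$ is the infimum of those $t>0$ for which some test has level at most $\alpha$ on $\{P\in\mathcal P:\tau(P)=0\}$ and power at least $1-\alpha$ on $\{P\in\mathcal P:\tau(P)\ge t\}$. Define

$$\rho_n(C)=\sum_{k\ge1}\frac{C^k}{k!\,(1+n_k)}.$$

**Theorem 5** *There are constants $0<c<C<\infty$ such that, for every $n$ and all counts $N_1,\ldots,N_n$,*

$$\rho_n(c)\le\tau_n^*\le\rho_n(C).$$

*The constant $C$ depends only on $B,R,\alpha$, and the test attaining the upper bound does not use $\mu$. The lower bound persists if $\mathcal P$ is restricted to constant curves, or alternatively to noiseless readings. With complete curves, the minimax separation is of order $1/n$.*

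Since $\theta$ is a squared distance, the order $1/n$ corresponds to departures of size $n^{-1/2}$.

## 4 Applications to sampling designs

**Example 1 (equal counts)** If every $N_i=m$, then $n_k=n$ for $k\le m$ and $n_k=0$ otherwise. Stirling's formula gives

$$\tau_n^*\asymp n^{-1}+\exp\{-m\log m+O(m)\}.$$

Suppose that $m\sim\gamma\log n/\log\log n$. Then $\tau_n^*\asymp n^{-1}$ if $\gamma>1$, whereas $\tau_n^*=n^{-\gamma+o(1)}$ if $0<\gamma<1$. The threshold is therefore sharp, including its leading constant.

**Example 2 (random counts)** Let the counts be i.i.d. with $\pi_k=P(N_1\ge k)$. Since $n_k$ is binomial, $\mathrm E(1+n_k)^{-1}\le\min\{1,(n\pi_k)^{-1}\}$. For geometric or negative binomial counts, $\pi_k\ge c^k$ for some $c>0$. Hence $\tau_n^*$ is of order $1/n$ in probability, although the mean count is fixed.

For Poisson counts with mean $\lambda$, we have $\pi_k\ge e^{-\lambda}\lambda^k/k!$. The order is again $1/n$ when $\lambda$ exceeds the constant $C$ of Theorem 5. For every $\lambda>0$ it is $O_p(n^{-1+\epsilon})$ for each $\epsilon\in(0,1)$, by the inequality $\min(1,x)\le x^{1-\epsilon}$.

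**Example 3 (a common grid)** Randomness of the times is essential. Let $\mu$ be uniform, but suppose that curves are read only at $j/m$, $0\le j\le m$. The function $\phi(t)=m^{-r}\sin^2(\pi mt)$ has $r$ uniformly bounded derivatives and vanishes on the grid. Let $X=\sigma\phi$ for a random sign $\sigma$. The alternative $Y=\sigma$ produces the same data distribution as the null law in which $Y$ is an independent sign.

Here $\xi=\sigma z$ with $z=\int\phi(t)K(t,\cdot)dt$. Pairing $z$ with a positive function in $\mathcal H$ shows that $\|z\|\asymp m^{-r}$. Under the alternative, (4) gives

$$\theta(b)=\bigl(1-e^{-2\|z\|^2}\bigr)\bigl(1-e^{-2(1-\langle z,b\rangle)^2}\bigr)\asymp m^{-2r}$$

as $m\to\infty$, uniformly over $\|b\|\le R$. A common grid thus needs at least of order $n^{1/(2r)}$ points to reach the rate that random times reach with about $\log n/\log\log n$.

## 5 Discussion

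The possibility of checking a functional linear model is governed by the upper tail of the counts. A design with geometric counts of mean three supports an omnibus test at the complete-curve rate, while a design with exactly one hundred points per curve supports no omnibus test. The estimator (14) below, with $b=0$, estimates the characteristic functional of $(X,Y)$ with squared error $O_p(\rho_n(C))$. It can therefore also be used for other hypotheses about the law of a sparsely observed curve.

The results have limits. Times and counts must be noninformative, and the slope must lie in $\mathcal H$. The threshold in Example 1 refers to the semimetrics of Sect. 3, although the consistency criterion of Theorem 2 involves no semimetric. Theorem 3 is pointwise in the underlying law, and the uniform guarantee of Theorem 5 is attained by a different, conservative test. Finally, high-order tensors are expensive to compute, and we have not studied numerical performance.

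## Appendix: technical proofs

Constants $C$ may change from line to line but do not depend on $n,p,q$. The Jensen and Hölder inequalities give

$$\mathrm E\|\eta\|^{2k}\le\nu_k,\quad \mathrm E\|\Theta_{ik}\|^2\le\nu_k,\quad \mathrm E\|\Theta_{ik}\|^4\le\nu_{2k},\quad 1\le\nu_j\nu_l\le\nu_{j+l}. \tag{9}$$

The linear map $v_{jl}(\cdot,b)$ has norm at most $(1+\|b\|)^l$. Hence

$$\|\dot F_{pq}(\Theta,b)\|\le3q(1+\|b\|)^q(1+\|\Theta\|)^2. \tag{10}$$

Put $\Xi_k=n_k^{1/2}(\bar\Theta_k-\Theta_k)$ and $\Xi_k^\circ=n_k^{-1/2}\sum_{i\in I_k}\omega_i(\Theta_{ik}-\Theta_k)$, both zero if $n_k=0$. Define $G_n$ and $r_n(b)$ in $\mathcal F$ by

$$G_{n,pq}=(a_pa_q)^{1/2}\dot F_{pq}(\Theta_k,b_0)\Xi_k,\qquad r_{n,pq}(b)=(a_pa_qn_k)^{1/2}Q_{pq}(b).$$

Define $G_n^\circ$ in the same way from $\Xi_k^\circ$. Then $G_n=\sum_iU_{ni}$ and $G_n^\circ=\sum_i\omega_iU_{ni}$ for independent centred $U_{ni}$. Let $L_n$ be $\hat L$ with $\Gamma_p$ in place of $\hat\Gamma_p$.

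**Lemma 1** *Assume C1, C3 and C4(a). The sequences $G_n$ and $G_n^\circ$ are tight, and $\hat L-L_n$ is tight in Hilbert–Schmidt norm. If $b_n\to b_0$ in probability, then*

$$g(b_n)=G_n+r_n(b_n)+o_p(1).$$

*If $\hat b\to b_0$ in probability, then $g^*=G_n^\circ+o_p(1)$.*

*Proof* For a finite-rank orthogonal projection $\Pi$, independence and Jensen's inequality give

$$\mathrm E\|(I-\Pi)\Xi_k\|^2=\mathrm E\|(I-\Pi)\Xi_k^\circ\|^2\le\mathrm E\|(I-\Pi)(\zeta_{11}\otimes\cdots\otimes\zeta_{1k})\|^2.$$

The bound is free of the design and tends to zero as $\Pi\uparrow I$. So $\Xi_k$ and $\Xi_k^\circ$ are tight. If $n_k\to\infty$, then $\bar\Theta_k\to\Theta_k$ and $\Xi_k^*-\Xi_k^\circ\to0$ in probability. The derivative $\dot F_{pq}$ is jointly continuous, and $\hat\Gamma_p$ is a quadratic polynomial in $\bar\Theta_{p+1}$ with values in $\mathcal H^{\otimes(p+1)}$. The mean value formula therefore proves every assertion for each fixed coordinate.

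It remains to control the tails. By (9) and Markov's inequality, with probability at least $1-M^{-2}$,

$$\max(\|\Xi_k\|,\|\Xi_k^\circ\|,\|\Xi_k^*\|)\le M2^k\nu_k^{1/2}\quad\text{for all }k\ge2.$$

Suppose that this event occurs and that the slope argument is within distance one of $b_0$. By (10), the $(p,q)$ coordinates of $g(b_n)-r_n(b_n)$, $G_n$, $G_n^\circ$ and $g^*$ have squared norm at most $a_pa_qC^k\nu_k^3$, where $C$ depends on $M$. The same bound holds for $\hat L-L_n$, since the quadratic map defining $\hat\Gamma_p$ has derivative of norm at most $1+2\|\Theta\|$. These bounds are summable by C1. □

**Lemma 2** *Assume C1, C2(a), C3 and C4(a).*

*(a) If $\|h_n\|=O_p(1)$ and $\Gamma h_n=o_p(1)$, then $D_nh_n=o_p(1)$ for every tight sequence $D_n$ of Hilbert–Schmidt operators defined on $\mathcal H$.*

*(b) The error $\delta=\hat b-b_0$ satisfies $\|\delta\|=o_p(1)$ and $n_2^{1/2}\|\Gamma\delta\|=O_p(1)$. Also $g_{11}(\hat b)=O_p(1)$.*

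*(c) If $\|y_n\|=O_p(1)$, then $|y_n|_{\hat L}-|y_n|_{L_n}=o_p(1)$.*

*Proof* (a) Let $\Pi_J$ project onto the first $J$ eigenvectors of $\Gamma$, and let $\lambda_J>0$ be the $J$th eigenvalue. Then

$$\|D_nh_n\|\le\lambda_J^{-1}\|D_n\|\,\|\Gamma h_n\|+\|D_n(I-\Pi_J)\|_{\rm HS}\|h_n\|.$$

Let $n\to\infty$ and then $J\to\infty$, using tightness and $\Pi_J\uparrow I$.

(b) Put $t_n=a_1n_2^{1/2}$. By Lemma 1, $g_{11}(b_0+h)=u_n-t_n\Gamma h-D_nh$ with $u_n$ and $D_n$ tight. At $h=t_n^{-1}\Gamma^{-1}\Pi_Ju_n$, the criterion defining $\hat b$ equals $\|(I-\Pi_J)u_n\|^2+\|b_0\|^2+o_p(1)$. Since $J$ is arbitrary,

$$\|g_{11}(\hat b)\|^2+\|\hat b\|^2\le\|b_0\|^2+o_p(1).$$

Thus $g_{11}(\hat b)$, $\delta$ and $t_n\Gamma\delta$ are $O_p(1)$. Part (a) gives $\langle b_0,\delta\rangle=o_p(1)$. Consequently

$$\|\delta\|^2=\|\hat b\|^2-\|b_0\|^2-2\langle b_0,\delta\rangle\le o_p(1).$$

(c) Let $L$ be either $\hat L$ or $L_n$, and let $h_n$ attain the minimum in (6) for $y_n$. Then $\|h_n\|\le\|y_n\|$ and $\|Lh_n\|\le2\|y_n\|$. In both cases $L_nh_n=O_p(1)$, and its $(1,1)$ coordinate shows that $\Gamma h_n=o_p(1)$. By (a), $(\hat L-L_n)h_n=o_p(1)$. Inserting each minimizer into the other problem proves the claim. □

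**Lemma 3** *Under C4(b), the variables $\langle\xi,h\rangle^p$, $h\in\mathcal H$, $p\ge0$, span a dense subspace of the square integrable functions of $X$. Likewise, polynomials in $e_b$ are dense among the square integrable functions of $e_b$.*

*Proof* Let $w(\xi)$ be orthogonal to all these variables. The function $t\mapsto\mathrm E\{w(\xi)e^{\mathrm it\langle\xi,h\rangle}\}$ is analytic in a strip around the real axis, and all its derivatives vanish at zero. It is thus zero for every $h$. Uniqueness of Fourier transforms gives $w=0$. The argument for $e_b$ is the same. □

**Lemma 4** *Let $\sigma_1,\ldots,\sigma_k$ be independent symmetric signs with product $\chi$. Generate a curve and its readings from these signs and independent auxiliary variables. Suppose that, given the auxiliary variables, each pair $(T_j,W_j)$ depends on at most one sign. Under $P_\vartheta$, $0\le\vartheta\le1$, let $Y$ have conditional density $(1+\vartheta y\chi)/2$ on $[-1,1]$. Then the likelihood ratio of the observed sample, for $P_\vartheta$ against $P_0$, is a product of $n_k$ factors in $[1-\vartheta,1+\vartheta]$. Under $P_0$ these are independent with mean one.*

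*Proof* Subject $i$ contributes $1+\vartheta Y_i\mathrm E_0(\chi_i\mid\text{data of subject }i)$. If $N_i<k$, then given the auxiliary variables at least one sign does not enter the data. The conditional expectation is then zero. □

**Proof of Theorem 1** The proof has three steps.

*Step 1: The effect of estimating the slope.* Let $b=b_0+h$ with $\|h\|\le1$. Then $Q_{p1}(b)=-\Gamma_ph$. Write $e_b=\varepsilon'-V$, where

$$V=\langle\xi-\mathrm E\xi,h\rangle,\qquad \varepsilon'=\varepsilon-\langle\mathrm E\xi,h\rangle.$$

Here $\varepsilon'\perp X$ and $|\varepsilon'|+|V|\le C\|\eta\|$. For $q\ge2$, Taylor's formula gives

$$e_b^q=\varepsilon'^q-q\varepsilon'^{q-1}V+w_q,\qquad |w_q|\le C^q\|\eta\|^{q-2}V^2.$$

By independence,

$$Q_{pq}(b)=\operatorname{cov}(\xi^{\otimes p},w_q)+q\{\mathrm Ee_b^{q-1}-\mathrm E\varepsilon'^{q-1}\}\Gamma_ph.$$

By Cauchy–Schwarz, (9) and C2(b), the first term has norm at most $C^k\nu_k^{1/2}\mathrm EV^2$. The expression in braces is bounded in absolute value by $C^q(\nu_{q-2}\mathrm EV^2)^{1/2}$, and $\|\Gamma_ph\|\le(\nu_p\mathrm EV^2)^{1/2}$. Hence

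$$\|Q_{pq}(b)\|\le C^k\nu_k^{1/2}\langle\Gamma h,h\rangle\qquad(q\ge2).$$

Lemma 2(b) gives $n_2^{1/2}\langle\Gamma\delta,\delta\rangle=o_p(1)$. Since $n_k\le n_2$, C1 now yields $r_n(\hat b)=-L_n\delta+o_p(1)$.

*Step 2: Reduction to a quadratic form.* By Step 1 and Lemma 1, $g(\hat b)=G_n-\hat L\delta+o_p(1)$. Moreover $|\hat L\delta|_{\hat L}\le\|\delta\|=o_p(1)$. With $A_n=(I+L_nL_n^*)^{-1}$, Lemmas 1 and 2(c) give

$$S_n=\langle G_n,A_nG_n\rangle+o_p(1),\qquad S_n^*=\langle G_n^\circ,A_nG_n^\circ\rangle+o_p(1). \tag{11}$$

*Step 3: The limit.* The operators $A_n$ and the covariance operators $\Sigma_n$ of $G_n$ are uniformly bounded. Pass to a subsequence along which they converge in the weak operator topology, to $A$ and $\Sigma$. If $y\in\mathcal F$ has finitely many nonzero coordinates, then (9) and C3 give

$$\sum_i\mathrm E\langle U_{ni},y\rangle^4\to0. \tag{12}$$

Lyapunov's theorem and tightness imply $G_n\to G\sim N(0,\Sigma)$ in distribution. The forms $\langle y,A_ny\rangle$ converge uniformly on compact sets. Thus $S_n$ converges in distribution to $\langle G,AG\rangle$, a weighted sum of $\chi_1^2$ variables with summable weights.

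To see that this limit is nondegenerate, define

$$H_1(\varepsilon)=\varepsilon-\mathrm E\varepsilon,\qquad H_q(\varepsilon)=\varepsilon^q-\mathrm E\varepsilon^q-q\,\mathrm E(\varepsilon^{q-1})H_1(\varepsilon)\quad(q\ge2),$$

and $\psi_{pq}=(\xi^{\otimes p}-\mathrm E\xi^{\otimes p})H_q(\varepsilon)$. Differentiating $F_{pq}$ and using (5), we obtain, for $i\in I_k$,

$$\mathrm E(U_{ni,pq}\mid X_i,Y_i)=(a_pa_q/n_k)^{1/2}\psi_{pq}(X_i,\varepsilon_i). \tag{13}$$

Since $H_2=(\varepsilon-\mathrm E\varepsilon)^2-\operatorname{var}\varepsilon$, C2 gives, for $h\ne0$,

$$\operatorname{var}\langle G_{12},h\rangle\ge a_1a_2\langle\Gamma h,h\rangle\,\mathrm EH_2^2>0.$$

Finally, $\langle G,AG\rangle\ge\|G_{12}\|^2$, because the range of $L_n$ lies in the coordinates with $q=1$. □

**Proof of Theorem 2** (a) By Lemma 2(b), $\hat Q_{pq}(\hat b)\to Q_{pq}(b_0)$ in probability whenever $n_k\to\infty$. Take a pair as in the statement. If $M_{p1}(b_0)=0$, then $q\ge2$ and $Q_{pq}(b_0)\ne0$. Hence $S_n\ge\|g_{pq}(\hat b)\|^2\to\infty$.

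Suppose instead that $M_{p1}(b_0)\ne0$, and fix $M>0$. On $\{S_n\le M\}$ let $h_n$ be the minimizer defining $S_n$, and elsewhere let $h_n=0$. Then $\|h_n\|^2\le M$. The $(1,1)$ coordinate and $g_{11}(\hat b)=O_p(1)$ give $\Gamma h_n=o_p(1)$. By Lemma 2(a),

$$\hat Q_{p1}(\hat b)-\hat\Gamma_ph_n\xrightarrow{p}M_{p1}(b_0)\ne0.$$

On $\{S_n\le M\}$, the squared norm of the left side is at most $M/(a_pa_1n_{p+1})\to0$. Hence $P(S_n\le M)\to0$.

For the last assertion, suppose that every $M_{pq}(b_0)$ vanishes. By Lemma 3, all square integrable functions of $X$ are uncorrelated with all such functions of $e_{b_0}$. So $H_0$ holds.

(b) We may assume $k\ge2$. Let $\phi_1,\ldots,\phi_k$ be nonzero smooth functions with disjoint supports, and let $\sigma'_0,\sigma'_1,\ldots$ be further independent signs. Put

$$X(t)=\sum_{j=1}^k\sigma_j\phi_j(t)+\sum_{l\ge0}2^{-l}\sigma'_l\cos(l\pi t),\qquad W=X(T).$$

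Consider the laws $P_0$ and $P_{1/2}$ of Lemma 4. All variables are bounded, which gives C1 and C4(b). Completeness of the cosines gives C2(a), and C2(b) holds with constant 3 for sums of independent signs. Under both laws $Y$ is uniform and $\operatorname{cov}(\xi,Y)=0$. So C2(c) and C4(a) hold, and $b_0=0$ is the only possible slope.

The law $P_0$ satisfies $H_0$. The law $P_{1/2}$ does not, since under it $\mathrm EY=0$ and

$$\mathrm E\Bigl(Y\prod_{j}\int X\phi_j\,dt\Bigr)=\frac16\prod_j\int\phi_j^2\,dt\ne0.$$

By Lemma 4, every test satisfies $P_{1/2}(\text{accept})\ge2^{-n_k}P_0(\text{accept})$. For a test of asymptotic level $\alpha<1$, this stays bounded away from zero along a subsequence on which $n_k$ is bounded. □

**Proof of Theorem 3** Under $H_0$, work along a subsequence as in Step 3 of the proof of Theorem 1. Given the data, $G_n^\circ$ is centred Gaussian with covariance $\sum_iU_{ni}\otimes U_{ni}$. By (12),

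$$\sum_i\langle U_{ni},y\rangle^2\xrightarrow{p}\langle\Sigma y,y\rangle$$

for every $y$ with finitely many nonzero coordinates. Together with tightness, this shows that the conditional law of $G_n^\circ$ converges weakly in probability to that of $G$. By (11), $S_n^*$ has the same conditional limit as $S_n$.

The limiting distribution function is continuous, and strictly increasing on $(0,\infty)$. Thus $c_{n,\alpha}^*$ converges in probability to its $(1-\alpha)$-quantile, and the rejection probability tends to $\alpha$. As every subsequence contains such a subsequence, the whole sequence converges.

Under the alternatives, Lemmas 1 and 2 give $S_n^*\le\|g^*\|^2=O_p(1)$. Hence $c^*_{n,\alpha}=O_p(1)$, while $S_n\to\infty$. □

**Proof of Theorem 4** The preceding arguments also apply to complete curves, with $Z_{ij}=\xi_i$. We mark the corresponding objects by a superscript $\infty$.

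*Step 1: The limiting norm under C5.* Suppose that $n_k/n\to\pi_k>0$ for all $k$. Since $\Gamma$ has dense range, C5 gives $\Gamma_p=\Psi_p\Gamma$ with $\Psi_1=I$ and $\sum_pa_p\|\Psi_pz\|^2\le C\|z\|^2$. Write $L_n=\sqrt n\,\Phi_n\Gamma$, where

$$(\Phi_nz)_{pq}=1_{\{q=1\}}(a_pa_1n_{p+1}/n)^{1/2}\Psi_pz.$$

By dominated convergence, $\Phi_n$ converges strongly to the operator $\Phi$ with $\pi_{p+1}$ in place of $n_{p+1}/n$. The range $\mathcal V$ of $\Phi$ is closed, since $\Psi_1=I$.

We claim that $|y|_{L_n}\to\operatorname{dist}(y,\mathcal V)$. Taking $h=n^{-1/2}h'$ in (6) gives $\limsup|y|_{L_n}\le\|y-\Phi\Gamma h'\|$, which yields the upper bound. For the minimizers $h_n$, the $(1,1)$ coordinate shows that $z_n=\sqrt n\,\Gamma h_n$ is bounded. Along a subsequence on which $z_n\to z$ weakly, also $\Phi_nz_n\to\Phi z$ weakly. Weak lower semicontinuity of the norm gives the lower bound. Thus $A$ is the orthogonal projection onto $\mathcal V^\perp$.

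*Step 2: Part (a).* Two independently chosen $k$-tuples of distinct indices overlap with probability at most $k^2/N_i$. Disjoint tuples give conditionally independent tensors. Hence, once $m_n\ge k$,

$$\mathrm E\|\Xi_k-\Xi_k^\infty\|^2\le k^2\nu_k/m_n\to0.$$

The tail bound in Lemma 1 then gives $G_n-G_n^\infty=o_p(1)$.

Also $|y|_{L_n}-|y|_{L_n^\infty}\to0$ for each $y$. Under C5 this follows from Step 1. Under the other condition it follows from (6) and

$$\|L_n-L_n^\infty\|^2\le a_1n\sum_{p\ge m_n}a_p\nu_{p+1}\to0.$$

Both norms are 1-Lipschitz, so the convergence is uniform on compact sets. Now (11) gives $S_n-S_n^\infty=o_p(1)$. Along subsequences, both critical values converge to the same quantile of a continuous law. The decisions therefore agree with probability tending to one. Contiguity preserves both conclusions.

*Step 3: Part (b).* The log likelihood ratio of the latent sample is $n^{-1/2}\sum_is(X_i,Y_i)-\mathrm Es^2/2+o_p(1)$. Along a subsequence as before, it is jointly asymptotically Gaussian with $G_n$. By (13) and Le Cam's third lemma (van der Vaart and Wellner 1996, Theorem 3.10.7), under the local alternatives

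$$S_n\xrightarrow{d}\|A(G+\Delta)\|^2,\qquad \Delta_{pq}=(a_pa_q\pi_k)^{1/2}\mathrm E(s\psi_{pq}).$$

The critical value keeps its null limit by contiguity.

If $A\Delta\ne0$, diagonalizing the covariance of $AG$ writes this limit as $\sum_j(\gamma_j^{1/2}\mathcal Z_j+d_j)^2$ with some $d_j\ne0$. A shift increases each term stochastically, and a nonzero shift strictly increases the probability that the sum exceeds the null quantile. The limiting power then exceeds $\alpha$.

Suppose that $A\Delta=0$. Then $\mathrm E(s\psi_{pq})=0$ for $q\ge2$, and $\mathrm E(s\psi_{p1})=\Psi_pz$ with $z=\mathrm E(s\psi_{11})$. Let $\ell$ be the projection of $sH_1(\varepsilon)$ onto $\mathcal L$. Then $\operatorname{cov}(\xi,\ell)=z$, and by continuity $\operatorname{cov}(\xi^{\otimes p},\ell)=\Psi_pz$.

Put $\varsigma=-(f_\varepsilon'/f_\varepsilon)(\varepsilon)$. Integration by parts gives $\mathrm E(\varsigma H_q)=\mathrm EH_q'=1_{\{q=1\}}$. Therefore $s-\ell\varsigma$ is orthogonal to every $\psi_{pq}$. By Lemma 3, it is orthogonal to every product of a centred square integrable function of $X$ and one of $\varepsilon$. As $X\perp\varepsilon$, it is a sum $s_1(X)+s_2(\varepsilon)$. This is (8), after changing the sign of $\ell$. □

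**Proof of Theorem 5** Let $\mathbb G$ be an isonormal Gaussian process on $\mathcal H$, and let $u$ be an independent standard normal variable. Write $\|\cdot\|_*$ for the $L^2$ norm over $(\mathbb G,u)$. Define

$$\varphi_b(\mathbb G,u)=\mathrm E_P\,e^{\mathrm i\mathbb G(\xi)+\mathrm iue_b},\qquad \mathcal D_b=\varphi_b(\mathbb G,u)-\varphi_b(\mathbb G,0)\varphi_b(0,u).$$

Since $\mathrm E_{\mathbb G}e^{\mathrm i\mathbb G(z)}=e^{-\|z\|^2/2}$, we have $\theta(b)=4\|\mathcal D_b\|_*^2\le4$.

*Step 1: Estimating the characteristic functional.* With $n_0=n$, put

$$\hat\varphi_b(\mathbb G,u)=\sum_{k\ge0:\,n_k>0}\frac{\mathrm i^k}{k!\,n_k}\sum_{i\in I_k}e^{\mathrm iuY_i}\prod_{j=1}^k\{\mathbb G(Z_{ij})-u\langle Z_{ij},b\rangle\}. \tag{14}$$

By (2), its $k$th term is unbiased for the $k$th term of

$$\varphi_b=\sum_{k\ge0}\frac{\mathrm i^k}{k!}\mathrm E_P\bigl[e^{\mathrm iuY}\{\mathbb G(\xi)-u\langle\xi,b\rangle\}^k\bigr].$$

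After multiplying out, the inner summand in (14) is $\sum_{S\subset\{1,\ldots,k\}}\langle V_{iS},b^{\otimes|S|}\rangle$, where

$$V_{iS}=e^{\mathrm iuY_i}(-u)^{|S|}\prod_{j\le k,\,j\notin S}\mathbb G(Z_{ij})\bigotimes_{j\in S}Z_{ij}.$$

For fixed $k$ and $S$, these are i.i.d. elements of a Hilbert space of tensor-valued functions of $(\mathbb G,u)$, and they do not depend on $b$.

The $2j$th standard normal moment is at most $2^jj!$. Hölder's inequality and conditional independence therefore give $\mathrm E\|V_{iS}\|_*^2\le2^kk!B^{2k}$. The average over $I_k$ has mean squared error at most this bound divided by $n_k$. If $n_k=0$, the omitted mean has squared norm at most the bound itself. With $C_0=2B^2(1+R)^2$, we obtain

$$\mathrm E\sup_{\|b\|\le R}\|\hat\varphi_b-\varphi_b\|_*\le\sum_{k\ge0}\Bigl\{\frac{2C_0^k}{k!(1+n_k)}\Bigr\}^{1/2}\le\rho_n(16C_0)^{1/2}. \tag{15}$$

The last step uses Cauchy–Schwarz with weights $2^{-k}$, and $n_0\ge n_1$. The same bounds justify the series expansion, and they remain true if $u$ or $\mathbb G$ is replaced by zero.

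*Step 2: The upper bound.* Define $\hat{\mathcal D}_b$ from $\hat\varphi_b$, and put $d=3\rho_n(16C_0)^{1/2}/\alpha$. By (15) and Markov's inequality, the three uniform estimation errors are all at most $d$ with probability at least $1-\alpha$.

Suppose that $d\le1$. On this event, independence of $\mathbb G$ and $u$ and the bound $|\varphi_b|\le1$ give

$$\sup_{\|b\|\le R}\|\hat{\mathcal D}_b-\mathcal D_b\|_*\le3d+d^2\le4d.$$

Reject when $\inf_{\|b\|\le R}\|\hat{\mathcal D}_b\|_*>4d$. This test has level at most $\alpha$, and power at least $1-\alpha$ when $\tau(P)>256d^2$. If $d>1$, then $\tau_n^*\le4\le256d^2$ anyway. Since $M\rho_n(C)\le\rho_n(MC)$ for $M\ge1$, the upper bound follows.

*Step 3: Two laws that cannot be separated.* Fix an even $k\ge2$. Let $X$ be the constant curve $\bar\sigma=k^{-1}\sum_j\sigma_j$. Let each reading be one of the $k$ signs, selected uniformly and independently, with its index unobserved. These laws satisfy (2) with $|W|=1$.

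Apply Lemma 4 with $\vartheta^2=c_\alpha/(1+n_k)$. The $\chi^2$ divergence between the sample distributions is at most

$$(1+\vartheta^2)^{n_k}-1\le e^{c_\alpha}-1.$$

For small enough $c_\alpha\in(0,1]$, their total variation distance is below $1-2\alpha$. Since $\tau(P_0)=0$, it follows that $\tau_n^*\ge\tau(P_\vartheta)$.

*Step 4: Distance from the null, uniformly in the slope.* We have $\xi=\bar\sigma\kappa$, where $\kappa=\int K(t,\cdot)d\mu(t)$ and $0<\|\kappa\|\le1$. Put $x=\|\kappa\|\bar\sigma$ and $\mathcal Z=\mathbb G(\kappa)/\|\kappa\|$, so that $\mathbb G(\xi)=x\mathcal Z$.

The product $\chi$ is a function of $x$, which takes $k+1$ values in $[-1,1]$ with spacing $2\|\kappa\|/k$. Let $\sum_{j\le k}c_jx^j$ interpolate $\chi e^{x^2/2}$ at these values. Lagrange's formula gives

$$\sum_j|c_j|\le e^{1/2}\sum_{l=0}^k\frac{2^k}{(2\|\kappa\|/k)^k\,l!\,(k-l)!}\le e^{1/2}(2e/\|\kappa\|)^k.$$

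The Hermite polynomials are orthogonal, with $\mathrm E\,\mathrm{He}_j(\mathcal Z)^2=j!$ and $\mathrm E\{\mathrm{He}_j(\mathcal Z)e^{\mathrm ix\mathcal Z}\}=(\mathrm ix)^je^{-x^2/2}$. Hence $w=\sum_jc_j(-\mathrm i)^j\mathrm{He}_j(\mathcal Z)$ satisfies

$$\mathrm E_{\mathbb G}\{we^{\mathrm i\mathbb G(\xi)}\}=\chi,\qquad\|w\|_*^2\le C^kk!.$$

Put $t=\langle\kappa,b\rangle$, so that $|t|\le R$, and let $J(u)=\frac12\int_{-1}^1y\sin(uy)\,dy$. As $\mathrm E\chi=0$,

$$\mathrm E_{\mathbb G}(w\mathcal D_b)=\mathrm E_\vartheta(\chi e^{\mathrm iue_b})=\frac{\sin u}{u}\{-\mathrm i\sin(ut/k)\}^k+\mathrm i\vartheta J(u)\cos^k(ut/k).$$

The first term is real because $k$ is even. For $|u|\le1/R$ we have $\cos^k(ut/k)\ge1/2$. Taking imaginary parts and applying Cauchy–Schwarz gives, for all $\|b\|\le R$,

$$\theta(b)\ge\frac{\vartheta^2\,\mathrm E\{J(u)^21_{\{|u|\le1/R\}}\}}{C^kk!}.$$

Thus $\tau_n^*\ge c_1^k/\{k!(1+n_k)\}$ for every even $k$, with $c_1\in(0,1]$ independent of $k$ and of the design. For odd $k$, apply this to $k+1$ and use $n_{k+1}\le n_k$. The bound then holds for all $k\ge1$ with $c_2=c_1^2/2$ in place of $c_1$. Averaging with weights $2^{-k}$ gives $\tau_n^*\ge\rho_n(c_2/2)$.

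*Step 5: Noiseless readings and complete curves.* Partition $[0,1]$ into $kM$ consecutive intervals of equal $\mu$-mass. Let $X$ take the values $\sigma_1,\ldots,\sigma_k$ on them cyclically, and let $W=X(T)$. Lemma 4 still applies. As $M\to\infty$, continuity of $K$ gives $\xi\to\bar\sigma\kappa$ for each sign vector. So $\theta(b)$ converges to its value in Step 4, uniformly over $\|b\|\le R$. The lower bound therefore holds for noiseless readings.

With complete curves, Steps 1 and 2 apply with $Z_{ij}=\xi_i$ and $n_k=n$. Steps 3 and 4 apply with $k=2$ and $\vartheta^2=c_\alpha/(1+n)$. Together they give the order $1/n$. □
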